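# Spurious Components in Gaussian Mixtures: a √n Threshold on Latent Sample Sizes and the Exact Minimax Risk Below It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Degeneracy of the Gaussian mixture likelihood is removed by the information that each component has generated at least $m$ of the $n$ individuals, as soon as $m$ exceeds the dimension $d$. We determine what this information is worth when $d$ and the number $g\ge2$ of components are fixed, and the means and covariance matrices are completely free. For $m=n^a$ with $0\le a<1/2$, the minimax squared Hellinger risk is equivalent to $(g-1)\,d\,(1/2-a)(\log n)/n$, and an estimator that does not know $m$ attains it. In this range no estimator can locate all the components uniformly. For $1/2<a<1$, maximizing the likelihood restricted to such partitions gives a risk $O(1/n)$ and, with high probability, neither spurious nor missing components, uniformly over all mixtures and on the event that the information is true.

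*Key words and phrases.* Multivariate Gaussian mixture, latent partition, spurious solution, maximum likelihood, exact minimax risk, adaptation.

## 1 Introduction

Gaussian mixtures with free covariance matrices are a standard model for clustering and density estimation, and they are usually fitted by maximum likelihood (ML). This method meets two obstacles [see 19, Chapter 3]. The likelihood is unbounded, which is called *degeneracy*. It also has high finite maxima at which a thin component is fitted to an accidental alignment of individuals, which are called *spurious solutions*.

The usual remedies bound the variances [22], bound their ratios [15, 14] or penalize them [8]. Policello [21] instead required each univariate component to have generated two individuals. Biernacki and Castellan [5] turned this assumption into a data-driven bound on the variances and proved consistency. They asked whether constraints on the latent partition can handle the multivariate case, and whether they can also remove spurious solutions.

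Since such constraints do not restrict means or variances, they should be judged uniformly over all mixtures. On this class, the optimal rate is known up to logarithmic factors in total variation [2], and robust estimators reach the order $(\log n)/n$ in squared Hellinger distance [17; see also 10]. Parametric rates are available for compact parameter sets, in Hellinger distance for location mixtures [13] and in $L^2$ for location-scale mixtures [20]. These results give neither the exact risk nor the effect of the component sizes.

The present work answers both questions of [5]. In any dimension, $d+1$ individuals per component give a uniform rate for ML. Removing spurious solutions takes about $\sqrt n$ individuals per component. Below this threshold the difficulty affects every estimator, and we compute its exact cost. In particular, without any information on the partition, the minimax risk over all $g$-component mixtures is equivalent to $(g-1)d(\log n)/(2n)$.

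Several ideas are borrowed. Hiding weak signals and deleting them by thresholding comes from sparse normal means [12], and counting geometric positions from detection theory [1]. The weight $n^{-1/2}$ is the known border between dense and sparse alternatives when a known Gaussian is tested against a contamination [6]. Bounded substitutes for likelihood ratios are used in [4]. The main new tool is a decomposition of the difference of two arbitrary close mixtures into pieces with almost disjoint supports.

Section 2 sets out the problem. Section 3 states the results, and Section 4 discusses them. Proofs are in Appendix A and lemmas in Appendix B.

## 2 Linking latent partition with spurious solutions

### 2.1 Mixtures and spurious components

The individuals of $\mathbf X=(X_1,\dots,X_n)$ are i.i.d. in $\mathbb R^d$ with density
$$f_\theta=\sum_{k=1}^g\pi_k\phi_k .$$
The weights are positive with sum one, and the $\phi_k$ are arbitrary nonsingular Gaussian densities. Let $\Theta_g$ be the set of these parameters. Components may coincide, so an overspecified $g$ is allowed.

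For a Gaussian $\phi$ with mean $\mu$ and covariance $\Sigma$, put
$$Q_\phi(x)=1+(x-\mu)'\Sigma^{-1}(x-\mu),\qquad \rho(\phi,\psi)=\sup_x\left|\log\frac{Q_\phi(x)}{Q_\psi(x)}\right| .$$
Then $\rho$ is an affine invariant distance. It is small exactly when $\psi$ has mean near $0$ and covariance near $I$ in the coordinates where $\phi$ is standard.

Let $\Delta(\hat\theta,\theta)$ be the Hausdorff distance, for $\rho$, between the two sets of components. It is small when no fitted component is spurious and no true component is missing. Densities are compared by $H^2(f,h)=\int(\sqrt f-\sqrt h)^2$.

### 2.2 Information on the latent partition

Let $\mathbf Z=(Z_{ik})$ be the latent partition and $N_k=\sum_iZ_{ik}$ the number of individuals from component $k$. The information we consider is
$$\mathcal Z_m=\{\mathbf Z:\ N_k\ge m,\ k=1,\dots,g\},\qquad 0\le m\le n/g .$$
The assumption of [21, 5] is $\mathcal Z_2$. We charge an estimator only when the information is true:
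$$R_n(m)=\inf_{\hat f}\ \sup_{\theta\in\Theta_g}\mathbb E_\theta\big[H^2(\hat f,f_\theta)\,\mathbf 1_{\mathcal Z_m}\big].$$
Thus $R_n(0)$ is the ordinary minimax risk.

The augmented-data likelihood considered in [5] extends to
$$L(\theta;\mathbf X,\mathcal Z_m)=\sum_{\mathbf Z\in\mathcal Z_m}\prod_{i,k}[\pi_k\phi_k(X_i)]^{Z_{ik}}=L(\theta;\mathbf X)\,\mathbb P_\theta(\mathcal Z_m\mid\mathbf X),$$
where $L(\theta;\mathbf X)=\prod_if_\theta(X_i)$.

Suppose $m\ge d+1$. Almost surely the data are in general position, so each term tends to zero when $\theta$ leaves the compact subsets of $\Theta_g$. A maximizer $\hat\theta_m$ therefore exists. The likelihood equation for the weights gives
$$n\hat\pi_k=\mathbb E_{\hat\theta_m}[N_k\mid\mathbf X,\mathcal Z_m]\ge m. \tag{1}$$

## 3 A threshold on latent sample sizes

Throughout, $d\ge1$ and $g\ge2$ are fixed and $n$ is large. Positive constants $c,C$ depend only on $d$ and $g$, and on the exponent $a$ where it appears.

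### 3.1 Establishing the exact risk

**Theorem 1.** *Let $m=o(\sqrt n)$ and $\Lambda=\log\big(n/(m\vee1)^2\big)$. Then*
$$R_n(m)\ge(1-o(1))\,\frac{(g-1)\,d\,\Lambda}{2n}.$$
*Moreover, every estimator $\hat\theta$ with values in $\Theta_g$ satisfies*
$$\sup_{\theta\in\Theta_g}\mathbb P_\theta\big(\mathcal Z_m,\ \Delta(\hat\theta,\theta)\ge\tfrac12\log\Lambda\big)\to1 .$$

For the upper bound, define for $0\le\pi\le1$
$$\kappa(\pi)=\frac dn\,\log_+\frac{n}{(n\pi\vee1)^2}.$$

**Theorem 2.** *There is an estimator $\hat f$, itself a mixture of at most $g$ Gaussians, such that for all $g_0\le g$ and all $\theta\in\Theta_{g_0}$,*
$$\mathbb E_\theta H^2(\hat f,f_\theta)\le\frac{g_0-1}{2}\,\kappa\big(\min_k\pi_k\big)+\frac{C\log n}{n\sqrt{\log\log n}} .$$
*Consequently, uniformly in $0\le m\le n/g$,*
$$R_n(m)=\frac{(g-1)\,d}{2n}\,\log_+\frac n{(m\vee1)^2}+o\Big(\frac{\log n}n\Big). \tag{2}$$

**Remarks**

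- The estimator uses neither $m$ nor $g_0$.
- The least favourable mixtures have one broad component and $g-1$ thin ones. A slab of thickness $\sigma$ contains about $n\sigma$ individuals of the broad component, so it can hide $m$ others when $\sigma$ is about $m^2/n$. It has about $\sigma^{-d}$ distinct positions. This explains why (2) involves $d$ rather than the number of parameters of a component.
- The same proofs give (2) for the ordinary minimax risk over $\{\theta:\min_kn\pi_k\ge m\}$.

### 3.2 Using the constraint for avoiding spurious solutions

**Theorem 3.** *Let $d+1\le m\le n/g$.*

*(i) We have $\ \sup_{\theta\in\Theta_g}\mathbb E_\theta[H^2(f_{\hat\theta_m},f_\theta)\mathbf 1_{\mathcal Z_m}]\le C(\log n)/n$.*

*(ii) If $m\ge n^a$ for a fixed $a>1/2$, then*
$$\sup_{\theta\in\Theta_g}\mathbb P_\theta\big(\mathcal Z_m,\ \Delta(\hat\theta_m,\theta)>n^{-c}\big)\le\frac C{n^2},\qquad \sup_{\theta\in\Theta_g}\mathbb E_\theta\big[H^2(f_{\hat\theta_m},f_\theta)\mathbf 1_{\mathcal Z_m}\big]\le\frac Cn .$$

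*(iii) If $m\le n^a$ for a fixed $a<1/2$ and the data come from a single Gaussian $\phi_0$, then, with probability tending to one, some component $\hat\phi_k$ of $\hat\theta_m$ satisfies $\rho(\hat\phi_k,\phi_0)\ge\log\log n$.*

**Remarks**

- Part (ii) needs no separation between components. By Theorem 1, neither of its conclusions holds for any estimator when $m=o(\sqrt n)$.
- Given the values $\pi_k\phi_k(X_i)$, the likelihood $L(\theta;\mathbf X,\mathcal Z_m)$ can be evaluated in $O(ng(m+1)^g)$ operations. One adds the individuals one at a time and records only the truncated counts $N_k\wedge m$.

## 4 Discussion

Biernacki and Castellan suggested that information on the latent partition could remove spurious solutions. It does, but much more of it is needed than for degeneracy. A spurious component need not be supported by a few individuals: it can hold $n^a$ of them for any $a<1/2$. Genuine components of that size can in turn be impossible to locate.

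Some questions remain. For $m$ between $\sqrt n$ and $n^{1/2+o(1)}$, we only prove $R_n(m)=o((\log n)/n)$. The estimator of Theorem 2 is a theoretical construction, and we do not claim that ML attains the constant in (2). Finally, Theorem 3 concerns the global maximizer and says nothing about the ability of EM to find it.

## A Proofs of theorems

**Notation.** Put $\ell=\log n$, $\delta=\ell/n$ and $\eta=1/\log\ell$. All $O$ and $o$ terms are uniform in the mixtures involved. We write $P_n$ for the empirical measure, $P_ft=\int tf$, and $|E|$ for volume.

Let $\mathcal M$ be the set of mixtures with at most $g$ components, each given with its list of components. Let $\pi_*(f)$ be the smallest weight of $f\in\mathcal M$.

To *standardize* $\phi$ is to make it $N(0,I)$ by an affine map. Put $v_\phi=(\det\Sigma)^{1/2}$. As a quadratic form in $(1,x)$, $Q_\phi$ has determinant $v_\phi^{-2}$. Hence $|\log(v_\phi/v_\psi)|\le\frac{d+1}2\rho(\phi,\psi)$.

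For $f>0$ and $h\ge0$, let $t(f,h)$ be $\log(h/f)$ truncated to $[-2,2]$, and let
$$\omega_f(u)=\frac{u^2}{f+|u|},\qquad\|u\|_f^2=\int\omega_f(u).$$
The function $\omega_f$ is convex, and $\sqrt{\omega_f}$ is increasing and subadditive in $|u|$. So $\|\cdot\|_f$ satisfies the triangle inequality.

Finally, $\mathcal U(\phi,K)$ is the set of sums $\sum_{j\le2g}a_j\phi_j$ with $|a_j|\le1$ and $\rho(\phi,\phi_j)\le\log K$.

**Groupings.** Take at most $2g$ Gaussians, a *scale* $r_0>0$ and a *factor* $B\ge2$. One of the intervals $(B^ir_0,B^{i+1}r_0]$, $0\le i\le2g^2$, contains none of their mutual distances. For the first such $i$, put $r=B^ir_0$. The relation $\rho\le r$ is then an equivalence. Its classes, called *groups*, have diameter at most $r$ and are more than $Br$ apart.

**Published results used.** Call a family of functions *tame* if it is given by one formula in $x$ and finitely many real parameters, using arithmetic operations, $\exp$, $\log$ and comparisons. Subfamilies of tame families are also called tame. Such families are VC-subgraph [24, 16], and all those below have index at most $C$. We use completed $\sigma$-fields, and outer expectations where necessary.

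Let a tame family have envelope $F$, with norms $\|F\|_p$ in $L^p(P)$, and let $\Gamma=\sup_t\sqrt n|P_nt-Pt|$. For $0<\varepsilon\le1$, the family is covered by $(C/\varepsilon)^C$ balls of $L^2(P)$-radius $\varepsilon\|F\|_2$, and
$$\mathbb E\Gamma\le C\|F\|_2,\qquad(\mathbb E\Gamma^4)^{1/4}\le C\big(\|F\|_2+n^{-1/4}\|F\|_4\big) \tag{3}$$
[23, Theorems 2.6.7, 2.14.1, 2.14.5]. If $Pt^2\le s^2$ for all $t$ and $b=\log(2+\|F\|_2/s)$, then [9, Corollary 5.1]
$$\mathbb E\Gamma\le C\Big(s\sqrt b+b\,n^{-1/2}\big(\mathbb E\max_iF(X_i)^2\big)^{1/2}\Big). \tag{4}$$

For a nonzero polynomial $p$ of degree at most $k$ and a log-concave random vector $Y$ [7],
$$\mathbb P\big(|p(Y)|\le\varepsilon(\mathbb Ep(Y)^2)^{1/2}\big)\le C_k\varepsilon^{1/k}. \tag{5}$$
When $Y$ is uniform on a ball, equivalence of norms lets us replace $(\mathbb Ep^2)^{1/2}$ by the supremum of $|p|$ on the ball.

### Proof of Theorem 1

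Since $\mathcal Z_1\subset\mathcal Z_0$, we may assume $m\ge1$. Fix $\varepsilon\in(0,1)$ and put
$$\sigma=m^2\Lambda^2/n,\qquad\beta=2(1-\varepsilon)d\Lambda,\qquad\pi^2=\sqrt2\,\beta\sigma/n .$$
Then $\Lambda\to\infty$, $\log(1/\sigma)\sim\Lambda$, $\pi/\sigma\to0$ and $n\pi/m\to\infty$.

*Thin components.* Let $\phi_0=N(0,I)$. For a unit vector $\nu$ and $|s|\le1/\Lambda$, put
$$r(x)=\frac1\sigma\exp\Big\{\frac{(\nu'x)^2}2-\frac{(\nu'x-s)^2}{2\sigma^2}\Big\}\le\frac C\sigma\exp\Big\{-\frac{(\nu'x-s)^2}{4\sigma^2}\Big\}. \tag{6}$$
Then $r\phi_0$ is Gaussian: $\nu'X$ has law $N(s,\sigma^2)$ and the orthogonal coordinates remain standard.

Choose $M$ pairs $(\nu_j,s_j)$ at mutual distances at least $\Lambda\sigma$, with acute angles between the $\nu_j$ and $\log M\sim d\Lambda$. Write $r_j$ and $\phi_j=r_j\phi_0$ for the corresponding functions.

Let $j\ne l$ and let $\vartheta$ be the angle between $\nu_j$ and $\nu_l$. Under $\phi_j$, the Gaussian variable $Y=\nu_l'X-s_l$ satisfies
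$$\mathbb EY^2\ge\sin^2\vartheta+(s_j\cos\vartheta-s_l)^2\ge c\Lambda^2\sigma^2 .$$
Also $\mathbb Ee^{-Y^2/(4\sigma^2)}\le C\sigma(\mathbb EY^2)^{-1/2}$. A direct integration and (6) therefore give
$$\int r_j^2\phi_0=\frac{1+o(1)}{\sqrt2\,\sigma},\qquad\int r_jr_l\phi_0\le\frac C{\Lambda\sigma}. \tag{7}$$
Since $\int Q_{\phi_l}\phi_j\ge c\Lambda^2$ and $\int Q_{\phi_j}\phi_j=d+1$, we also have $\rho(\phi_j,\phi_l)>\log\Lambda$.

Draw $J_1,\dots,J_{g-1}$ independently and uniformly in $\{1,\dots,M\}$, and sample from
$$f_J=(1-(g-1)\pi)\phi_0+\pi\sum_k\phi_{J_k}.$$
Since $n\pi/m\to\infty$, we have $\mathbb P(\mathcal Z_m)\to1$.

*No index can be guessed.* Fix $k$ and condition on the other indices. Put $f^*=f_J-\pi(\phi_{J_k}-\phi_0)$. This density does not depend on $J_k$, and $f^*/\phi_0\to1$ uniformly.

Write $f_J/f^*=1+z$. Then $z=o(1)$ uniformly, $P_{f^*}z=0$ and $nP_{f^*}z^2\sim\beta$. Under $f_J$, the log-likelihood ratio against $f^*$ thus has mean $(1+o(1))\beta/2$ and variance $O(\beta)$. It exceeds $T=(1-\varepsilon/2)d\Lambda$ with probability $o(1)$. By a change of measure, any randomized guess $\hat J$ satisfies
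$$\mathbb P(\hat J=J_k)\le o(1)+e^T/M=o(1). \tag{8}$$

Given $\hat\theta$, pick one of its components at random and guess the nearest $\phi_j$. If $\Delta(\hat\theta,\theta)<\frac12\log\Lambda$, this guess equals $J_1$ with probability at least $1/g$. So (8) proves the second assertion.

*The risk.* Put $y_j=\pi r_j\sqrt{\phi_0}/2$, $S=\sum_ky_{J_k}$ and $\zeta=\beta/(4n)$. In $L^2(dx)$,
$$\|y_j\|^2\sim\zeta,\qquad\|\sqrt{f_J}-\sqrt{\phi_0}-S\|^2=o(\zeta),\qquad\|S\|^2\ge(g-1-o(1))\zeta .$$
The second relation uses $\pi/\sigma\to0$ and $\sigma\to0$. The third uses $y_j\ge0$.

Let $(p_j)$ be the posterior law of $J_k$ given $\mathbf X$ and the other indices. Applying (8) to a draw from this law gives $\mathbb E\sum_jp_j^2\to0$. By (7), $\mathbb E\|\sum_jp_jy_j\|^2=o(\zeta)$. Jensen's inequality then gives $\mathbb E\|\mathbb E[S\mid\mathbf X]\|^2=o(\zeta)$.

For any $\hat f$, let $\hat S$ be the projection of $\sqrt{\hat f}-\sqrt{\phi_0}$ on the centred ball of radius $2g\sqrt\zeta$. This ball contains $\sqrt{f_J}-\sqrt{\phi_0}$, so $H^2(\hat f,f_J)\ge\|\hat S-S\|^2-o(\zeta)$. Since $\|\hat S-S\|^2\le C\zeta$ and $\mathbb P(\mathcal Z_m)\to1$,
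$$\mathbb E[H^2\mathbf 1_{\mathcal Z_m}]\ge\mathbb E\|S\|^2-\mathbb E\|\mathbb E[S\mid\mathbf X]\|^2-o(\zeta)\ge(g-1-o(1))\frac{(1-\varepsilon)d\Lambda}{2n}.$$
Let $\varepsilon\to0$. □

### Proof of Theorem 2

We select a mixture that is compatible with the data and delete its weak groups of components. Let $A$ be the constant of Lemma 5, $B=A^{2g^2}$ and $K_*=\ell^{\,3B^{2g^2+1}}$.

*Step 1: compatible mixtures.* For $f\in\mathcal M$ and a Gaussian $\phi$, let
$$\mathcal T_f(\phi)=\{t(f,f+u):\ u\in\mathcal U(\phi,K_*^2),\ f+u\ge0,\ \|u\|_f^2\le\ell^2/n\}.$$
By Lemmas 1 and 4, this tame family has an envelope with $P_fF^2\le\ell^C/n$. It therefore contains an $n^{-1/2}$-net $\mathcal N_f(\phi)$ in $L^2(P_f)$ with at most $\ell^C$ elements.

Let $\mathcal T$ be the family of all functions $t(f_1,f_2)\mathbf 1_S-t(f_3,f_4)$. Here $f_1,f_3\in\mathcal M$, the functions $f_2,f_4\ge0$ are linear combinations of at most $3g$ Gaussians, and $S$ is a Boolean combination of at most $2g$ ellipsoids. Call $f$ *compatible* if the following three conditions hold.

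(a) For all $t\in\mathcal T$ and $0<\lambda\le\ell$,
$$|P_nt-P_ft|\le\lambda e^{4\lambda}P_ft^2+C\delta/\lambda .$$

(b) For each component $\phi$ of $f$ and each $t\in\mathcal N_f(\phi)$,
$$P_nt-P_ft\le\eta P_ft^2+\eta\delta .$$

(c) For each $\pi\in\{0,\frac1n,\frac2n,\frac4n,\dots\}\cap[0,1]$, each $\phi$ in the set $\Phi_f(\pi)$ of Lemma 7 and each $t\in\mathcal N_f(\phi)$,
$$P_nt-P_ft\le P_f(e^t-1-t)+\kappa(\pi)+\eta\delta .$$

Suppose the data come from $f$. By Lemma 2 applied to the functions $\pm\lambda t$, (a) fails with probability at most $Cn^{-2}$. For a single $t$, Markov's inequality gives $\mathbb P(P_nt>P_f(e^t-1)+x)\le e^{-nx}$. Apply this to $\eta t$ for (b) and to $t$ for (c). These two conditions fail with probability at most $\ell^Ce^{-\eta^2\ell}\le\eta$.

If (a) holds for both $f$ and $h$, Lemma 1 gives
$$H^2(f,h)\le(P_h-P_f)\,t(f,h)\le C\lambda e^{4\lambda}H^2(f,h)+C\delta/\lambda .$$
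Taking for $\lambda$ a small constant yields
$$H^2(f,h)\le C\delta. \tag{9}$$

*Step 2: comparing two compatible mixtures.* Let $f$ and $h$ be compatible. Suppose that all their components are divided into groups of diameter at most $\log K$, more than $A\log K$ apart, with $\ell^3\le K\le K_*$.

Let $f_\alpha,h_\alpha$ be the parts of $f,h$ in group $\alpha$, and put $u_\alpha=h_\alpha-f_\alpha$. Choose a centre in each group. By (9), Lemma 5 applies with base $f$ and with base $h$, with the same sets $S_\alpha$. Put $D_\alpha=\int_{S_\alpha}(\sqrt h-\sqrt f)^2$. We claim that
$$D_\alpha\le\begin{cases}C\eta\delta&\text{if }f_\alpha\ne0\text{ and }h_\alpha\ne0,\\ \kappa(\pi_*(h))/2+C\eta\delta&\text{if }f_\alpha=0.\end{cases} \tag{10}$$

Let $\tau=t(f,h)\mathbf 1_{S_\alpha}$. By Lemma 5 and Lemma 1(iii),
$$P_f\big(\tau-t(f,f+u_\alpha)\big)^2=o(1/n),\qquad P_h\big(-\tau-t(h,h-u_\alpha)\big)^2=o(1/n).$$
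Moreover $P_f\tau^2$, $P_h\tau^2$, $\|u_\alpha\|_f^2$ and $\|u_\alpha\|_h^2$ are all $O(\delta)$.

Let $t$ be a net element or zero, with $P_f(\tau-t)^2=O(1/n)$. Condition (a) with $\lambda=(\log\ell)/8$ gives
$$|(P_n-P_f)(\tau-t)|\le C\eta\delta .$$
By the Cauchy–Schwarz inequality, $P_f(e^t-1-t)$ and $P_f(e^\tau-1-\tau)$ differ by $O(\sqrt{\delta/n})$. So (b) and (c) pass from $t$ to $\tau$ at a cost $C\eta\delta$. The same holds for $h$ and $-\tau$.

If $h_\alpha\neq0$, then $t(h,h-u_\alpha)\in\mathcal T_h(\phi)$ for a component $\phi$ of $h$, and (b) gives
$$(P_n-P_h)(-\tau)\le C\eta\delta. \tag{11}$$
If also $f_\alpha\neq0$, then likewise $(P_n-P_f)\tau\le C\eta\delta$. Adding the two bounds and using Lemma 1(iv) gives $D_\alpha\le(P_h-P_f)\tau\le C\eta\delta$.

Now let $f_\alpha=0$. Then $u_\alpha$ is a positive combination of mass at least $\pi_*(h)$. Let $\pi$ be the largest grid value in (c) not exceeding $\pi_*(h)$, so that $\kappa(\pi)\le\kappa(\pi_*(h))+C/n$. By Lemma 7, either $P_f\,t(f,f+u_\alpha)^2<1/n$, or $t(f,f+u_\alpha)\in\mathcal T_f(\phi)$ for some $\phi\in\Phi_f(\pi)$. Using $t=0$ in the first case and (c) in the second,
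$$(P_n-P_f)\tau\le P_f(e^\tau-1-\tau)+\kappa(\pi_*(h))+C\eta\delta .$$
Add (11) and apply Lemma 1(iv):
$$2\int_{S_\alpha}(\sqrt h-\sqrt f)_+^2\le P_h\tau-P_f(e^\tau-1)\le\kappa(\pi_*(h))+C\eta\delta .$$
The negative part contributes $o(1/n)$ by Lemma 5, because $\sqrt{f+u_\alpha}\ge\sqrt f$. This proves (10).

*Step 3: the estimator.* Enumerate the elements of $\mathcal M$ with rational parameters. Among the compatible ones, let $\tilde f$ be the first whose smallest weight $\tilde\pi$ is at least half the supremum of their smallest weights. If none is compatible, output the first mixture satisfying (a), or a fixed mixture if there is none.

Group the components of $\tilde f$ with scale $3\log\ell$ and factor $B$, and call $r_1$ the resulting value of $r$. Delete each group whose weighted sum $b$ satisfies
$$H^2(\tilde f,\tilde f-b)\le\kappa(\tilde\pi)/2+\sqrt\eta\,\delta .$$
Let $f^-$ be what remains, and put $\hat f=f^-/\int f^-$.

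A deleted group has $\int b\le\sqrt2\|b\|_{\tilde f}=O(\sqrt\delta)$. So at least one group is kept, $H^2(\tilde f,f^-)=O(\delta)$, and $s=(\int f^-)^{1/2}=1-O(\sqrt\delta)$. For every density $f$,
$$H^2(f^-,f)=(1-s)^2+sH^2(\hat f,f).$$
It therefore suffices to bound the loss of $f^-$.

*Step 4: its risk.* We may assume that the true density $f$ has rational parameters. Indeed, it is within $n^{-3}$ in $L^1$ of such a mixture with the same $g_0$ and at least half the smallest weight. This replacement changes the risk and the bound by $O(1/n)$.

The event that (a) fails for $f$ contributes $O(n^{-2})$. If (a) holds, the loss is $O(\delta)$ by (9), so the failure of (b) or (c) contributes $O(\eta\delta)$.

Now let $f$ be compatible. Then $\kappa(\tilde\pi)\le\kappa_0+C/n$, where $\kappa_0=\kappa(\pi_*(f))$. Group the components of $f$ and $\tilde f$ together, with scale $r_1$ and factor $A$. The resulting $r=\log K$ lies in $[r_1,Br_1]$. Hence $\ell^3\le K\le K_*$, and the induced grouping of $\tilde f$ is that of Step 3.

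Apply Lemma 5 with base $\tilde f$ twice, first to $u_\alpha=f_\alpha-\tilde f_\alpha$ and then to $u_\alpha^-=-\tilde f_\alpha\mathbf 1\{\alpha\text{ is deleted}\}$. The sets $S_\alpha$ are the same in both cases, so
$$H^2(f^-,f)=\sum_\alpha H^2(\tilde f+u_\alpha,\tilde f+u_\alpha^-)+O(\eta\delta),\qquad H^2(\tilde f,\tilde f+u_\alpha)=D_\alpha+O(\eta\delta).$$
By (10), the groups are of four kinds.

1. A group with no component of $f$ is deleted, since $C\eta\le\sqrt\eta$. Then $u_\alpha=u^-_\alpha$ and its term is zero.
2. A group with no component of $\tilde f$ contributes at most $\kappa_0/2+C\eta\delta$.
3. A deleted group with components of both contributes at most $\kappa_0/2+C\sqrt\eta\,\delta$, by the triangle inequality.
4. A kept group with components of both contributes at most $C\eta\delta$.

There is a group of the fourth kind, so at most $g_0-1$ groups are of the second or third kind. This proves the risk bound.

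*Step 5: proof of (2).* If $m\le\ell^2$ or $n\pi_*(f)\ge m/2$, then $\kappa_0\le\kappa(m/n)+o(\delta)$. Otherwise Chernoff's bound gives $\mathbb P(\mathcal Z_m)\le e^{-m/6}=o(\delta)$. This gives the upper bound. For the lower bound, use Theorem 1 along sequences with $n/(m\vee1)^2\to\infty$. Along sequences where this ratio is bounded, the main term is $O(1/n)$. □

### Proof of Theorem 3

Let $f=f_\theta$ be the true density, $\hat f=f_{\hat\theta_m}$ and $W=-\log\mathbb P_\theta(\mathcal Z_m\mid\mathbf X)$. Then
$$L(\hat\theta_m;\mathbf X)\ge L(\hat\theta_m;\mathbf X,\mathcal Z_m)\ge e^{-W}L(\theta;\mathbf X),\qquad\mathbb P(\mathcal Z_m,W>x)\le e^{-x}. \tag{12}$$

*Part (i).* Let $v_i$ be the value of $v_\phi$ for the component that generated $X_i$. Outside an event of probability $Cn^{-2}$, each such component has weight at least $n^{-3}$ and satisfies $Q_\phi(X_i)\le C\ell$. Then $f(X_i)\ge n^{-C}/v_i$ for all $i$.

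Condition on $\mathbf Z$ and take $d+1$ individuals, labelled $0,\dots,d$ with $v_0$ smallest. Let $D=\det(X_1-X_0,\dots,X_d-X_0)$ and let $\xi_i$ be $X_i$ minus its mean. In the expansion of $D$, the term $\det(\xi_1,\dots,\xi_d)$ is orthogonal to the others. Its second moment is $d!$ times the mixed discriminant of the $d$ covariance matrices. A mixed discriminant is at least the geometric mean of the determinants [3], so
$$\mathbb ED^2\ge\prod_{i=1}^dv_i^{2/d}\ge\prod_{i=0}^dv_i^{2/(d+1)} .$$
By (5) and a union bound, $|D|^{d+1}\ge n^{-C}\prod_iv_i$ for all such subsets, outside an event of probability $Cn^{-2}$.

By affine invariance, $\sup_\phi\prod_{i=0}^d\phi(X_i)=C|D|^{-(d+1)}$. Hence there is $T=n^C$ such that, on these events,
$$\prod_{i\in I}\frac{\phi(X_i)}{f(X_i)}\le T^{d+1}\quad\text{for all Gaussians }\phi\text{ and all sets $I$ of $d+1$ individuals}.$$

Let $r_k=\hat\pi_k\hat\phi_k/f$ and let $\bar r_k$ be its truncation to $[n^{-2},T]$. In a class of at least $d+1$ individuals, the $d+1$ largest values of $r_k$ have product at most $T^{d+1}$, so the other values are at most $T$. Replacing $r_k$ by $\bar r_k$ in the class therefore loses at most a factor $(Tn^2)^{d+1}$. Summing over partitions,
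$$\frac{L(\hat\theta_m;\mathbf X,\mathcal Z_m)}{L(\theta;\mathbf X)}\le n^C\prod_i\sum_k\bar r_k(X_i).$$

The function $t=\frac12\log\sum_k\bar r_k$ lies in a tame family bounded by $C\ell$, and $P_fe^t\le1-H^2(\hat f,f)/2+\sqrt g/n$. Lemma 2 and (12) give $nH^2(\hat f,f)\le C\ell+W$ outside an event of probability $Cn^{-2}$. Thus
$$\mathbb P\big(\mathcal Z_m,\ H^2(\hat f,f)>C\delta\big)\le Cn^{-2}, \tag{13}$$
which proves (i).

*Part (ii).* We may assume $\pi_*(f)\ge m/(2n)$, since otherwise $\mathbb P(\mathcal Z_m)\le e^{-m/6}$. The bound on $\Delta$ then follows from (1), (13) and Lemma 8 applied in both directions.

Let $\mathcal F$ be the set of $h\in\mathcal M$ whose components are each within $n^{-c}$ of some true component $\phi_k$. Such a component is $e^p\phi_k$, with $p$ quadratic and $|p|\le Cn^{-c}Q_{\phi_k}$. Expand $e^p$ to a fixed order $N>1/c$. Every $h\in\mathcal F$ is then pointwise within
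$$R=\sum_k(Cn^{-c}Q_{\phi_k})^N\exp(Cn^{-c}Q_{\phi_k})\,\phi_k$$
of an element of the space $V$ spanned by the products of the $\phi_k$ with polynomials of degree at most $2N$. We have $\int R\le1/n$, $f\in V$ and $\dim V\le C$.

Let $r\ge n^{-1/2}$. The set $\{v\in V:\|v\|_f\le3r\}$ is a symmetric convex body. Choose in it a basis $(b_i)$ of maximal determinant. By Cramer's rule, all elements of the body have coordinates in $[-1,1]$. So every $h\in\mathcal F$ with $H(h,f)\le r$ satisfies
$$|h-f|\le U=R+\sum_i|b_i|,\qquad\text{where }\|U\|_f\le Cr .$$

Consider $t_h=\log\frac{f+h}{2f}$ for $h\in\mathcal F$ with $r/2<H(h,f)\le r$. We have $P_ft_h\le-H^2(f,\frac{f+h}2)\le-cr^2$. By Lemma 1(v), these functions have an envelope with $P_fF^2+P_fF^4\le Cr^2$. So (3) gives $\mathbb E\Gamma^4\le Cr^4$.

By (12) and concavity, $P_nt_{\hat f}\ge-W/(2n)$. Therefore
$$\mathbb P\big(\mathcal Z_m,\ \hat f\in\mathcal F,\ r/2<H(\hat f,f)\le r\big)\le C(nr^2)^{-2}+e^{-cnr^2}.$$
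Multiplying by $r^2$ and summing over $r=2^jn^{-1/2}$ proves (ii).

*Part (iii).* Standardize $\phi_0$ and let $L_0$ be its likelihood. Use the construction of Theorem 1 with $\beta=\Lambda/4$, a single direction $\nu$, and offsets spaced by $\sqrt\sigma$. There are $M\ge e^{\Lambda/2}/\Lambda^2$ offsets, and (6) gives $\int r_jr_l\phi_0\le1$ for $j\neq l$.

Let $\theta_j$ give weight $\pi$ to $\phi_j$ and share the rest equally among $g-1$ copies of $\phi_0$. The $\chi^2$ divergence of the average of these $M$ laws of $\mathbf X$ from its law under $\phi_0$ is
$$M^{-2}\sum_{j,l}\Big(1+\pi^2\Big(\int r_jr_l\phi_0-1\Big)\Big)^n-1\le\frac{e^{(1+o(1))\beta}}M\to0 .$$
Under $\theta_j$, the mean and variance computed before (8), together with $\mathbb P(\mathcal Z_m)\to1$, show that $L(\theta_j;\mathbf X,\mathcal Z_m)\ge e^{\beta/4}L_0$ with probability tending to one. Hence, under $\phi_0$ as well, $L(\hat\theta_m;\mathbf X)\ge e^{\beta/4}L_0$ with probability tending to one. With $f=\phi_0$, this gives
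$$nP_nt_{\hat f}\ge\beta/8\ge c\ell .$$
Also $H^2(\hat f,f)\le C\delta$ with probability tending to one, by (13) applied to $g$ equally weighted copies of $\phi_0$.

Now consider all $h\in\mathcal M$ with $H^2(h,f)\le C\delta$ whose components are within $\log\ell$ of $\phi_0$. They satisfy $h-f\in\mathcal U(\phi_0,\ell^3)$, $P_ft_h\le0$ and $P_ft_h^2\le C\delta$. By Lemmas 4 and 1(v), the $t_h$ have an envelope with $P_fF^p\le C_p\ell^C/n$ for all $p\ge2$. A large fixed $p$ gives $\mathbb E\max_iF(X_i)^2\le C\ell$. Then (4) gives
$$\mathbb E\sup_h\,(nP_nt_h)_+\le C\sqrt\ell\,\log\ell=o(\ell).$$
So, with probability tending to one, $\hat f$ is not such an $h$. □

## B Lemmas

**Lemma 1.** *For numbers $f>0$ and $h,h',h+r\ge0$, with $t=t(f,h)$:*

*(i) $\frac14\omega_f(h-f)\le(\sqrt h-\sqrt f)^2\le2\omega_f(h-f)$;*

*(ii) $(\sqrt{h+r}-\sqrt h)^2\le8\omega_f(r)+2\sqrt{\omega_f(r)}\,|\sqrt h-\sqrt f|$;*

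*(iii) $(t-t(f,h'))^2f\le4e^2(\sqrt h-\sqrt{h'})^2$;*

*(iv) $(h-f)t\ge(\sqrt h-\sqrt f)^2$ and $ht-f(e^t-1)\ge2(\sqrt h-\sqrt f)_+^2$;*

*(v) if $|h-f|\le U$ and $F=2\log(1+U/f)$, then $|\log\frac{f+h}{2f}|\le F$ and $F^pf\le C_p\,\omega_f(U)$ for $p\ge2$.*

*Proof.* Part (i) follows by comparing $(\sqrt h+\sqrt f)^2$ with $f+|h-f|$.

For (ii), if $h\ge f/4$, the left side is at most $2\omega_h(r)\le8\omega_f(r)$. Otherwise it is at most $|r|\le\omega_f(r)+\sqrt{f\omega_f(r)}$, and $\sqrt f\le2|\sqrt h-\sqrt f|$.

For (iii), $t$ is a $2e/\sqrt f$-Lipschitz function of $\sqrt h$.

For (iv), put $x=h/f$. The first inequality follows from $|t|\ge\tanh(|\log x|/4)$. The function $xt-e^t+1$ vanishes at $x=1$ and has derivative $t$. It is therefore nonnegative, and for $x\ge1$ its derivative is at least $2(1-x^{-1/2})$. This gives the second inequality.

For (v), treat $h\ge f$ and $h<f$ separately, and use $\log^p(1+x)\le C_px^2/(1+x)$ for $x\ge0$. □

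**Lemma 2.** *Let a tame family satisfy $|t|\le b\ell$ for a constant $b$. For any law $P$, with probability at least $1-Cn^{-2}$, all its elements satisfy $P_nt\le P(e^t-1)+C\delta$.*

*Proof.* We use a large auxiliary sample, as in [11]. Draw $N=\lceil n^{2b+6}\rceil$ points from $P$, with empirical measure $P_N'$. By (3) and Markov's inequality, $\sup_t|P_N'e^t-Pe^t|\le1/n$ outside an event of probability $Cn^{-2}$.

Draw the $X_i$ from these points with replacement. With probability at least $1-n^2/N$ no index is repeated, and given this event the $X_i$ are i.i.d. with law $P$.

Round each $t$ up to a multiple $t^+$ of $1/n$. By Sauer's lemma, the $t^+$ have at most $n^C$ distinct restrictions to the $N$ points. Conditionally on these points, Markov's inequality and a union bound give $P_nt^+\le\log P_N'e^{t^+}+C\delta$ for all $t$, outside an event of probability $n^{-2}$. Finally $\log P_N'e^{t^+}\le P(e^t-1)+2/n$. □

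The next lemma uses annihilating operators, a classical device that Liu and Moitra [18] applied to the identifiability of Gaussian mixtures.

**Lemma 3.** *Let $u=\sum_{j\le k}a_je^{q_j}$, with $k\le2g$, real $a_j$ and polynomials $q_j$ of degree at most two.*

*(i) On the line, $u$ is annihilated by $\mathcal D=(\partial-q_k')^{2^{k-1}}\cdots(\partial-q_2')^2(\partial-q_1')$.*

*(ii) If $r|q_j'|\le1$ for all $j$ on an interval $I$ of length $r$, then $\sup_I|u^{(i)}|\le C_i\,r^{-i}\sup_I|u|$.*

*(iii) If $2r|\nabla q_j|\le1$ for all $j$ on a ball $\mathcal B\subset\mathbb R^d$ of radius $r$, then $|u|\ge\frac12\sup_{\mathcal B}|u|$ on a subset of $\mathcal B$ of volume $c|\mathcal B|$.*

*Proof.* (i) On a term $pe^{q_j}$ with $p$ polynomial, $\partial-q_j'$ differentiates $p$. On the other terms it raises the degree by at most one. After $j-1$ blocks, the first $j-1$ terms have vanished and the degrees are below $2^{j-1}$. So the next block removes the $j$th term.

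(ii) Rescale to $r=1$. The equation $\mathcal Du=0$ is monic, and the $q_j'$ range over a compact set. The solution depends continuously on them and on its initial values, which we normalize to the unit sphere. It is never identically zero, so the ratio of the two suprema is bounded.

(iii) Let $x_0$ maximize $|u|$ on $\mathcal B$. For $x$ in the concentric ball of radius $r/2$, the chord through $x_0$ and $x$ has length at least $r$. By (ii), $|u|\ge|u(x_0)|/2$ at $x_0+c(x-x_0)$. □

**Lemma 4.** *Let $K\ge C$ and $E=\{Q_\phi\le K^3\}$. There is a function $R$, depending only on $\phi$ and $K$, with $\int R\le e^{-K}$, such that for all $f\in\mathcal M$ and $u\in\mathcal U(\phi,K)$,*
$$\omega_f(u)\le K^C\big(\|u\|_f^2+e^{-K}\big)\frac{\mathbf 1_E}{|E|}+R .$$

*Proof.* Standardize $\phi$, so that $|E|\le K^C$. Outside $E$,
$$\omega_f(u)\le|u|\le CK^{(d+1)/2}e^{-Q_\phi/(2K)},$$
and this bound, restricted to the complement of $E$, defines $R$.

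Fix $x\in E$. Within distance one of $x$, the logarithms of the Gaussians in $u$ have gradients at most $CK^{5/2}$. So Lemma 3(iii) applies to balls centred at $x$ of radius at most $K^{-3}$.

Write $f=\sum_ke^{q_k}$ and put $o_k(r)=r|\nabla q_k(x)|+r^2\|\nabla^2q_k\|$. Consider the radii $K^{-3-2i}$, $0\le i\le g$. For each $k$, at most one of them gives $1<o_k(r)<K^2$. So there is one, $r$, at which this happens for no $k$. Let $\mathcal B$ be the ball of centre $x$ and radius $r$.

If $o_k(r)\le1$, then $q_k\le q_k(x)+1$ on $\mathcal B$. If $o_k(r)\ge K^2$, then by (5) we have $|q_k|\le K$ on at most a fraction $CK^{-1/2}$ of $\mathcal B$. Moreover $\{q_k>K\}$ has volume at most $e^{-K}$, because $\int e^{q_k}\le1$. Together with Lemma 3(iii), this gives a set of volume at least $K^{-C}$ on which
$$|u(y)|\ge|u(x)|/2,\qquad f(y)\le ef(x)+ge^{-K}.$$
If $|u(x)|>e^{-K}$, then $\omega_f(u)(y)\ge c\,\omega_f(u)(x)$ on this set, so $\omega_f(u)(x)\le K^C\|u\|_f^2$. Otherwise $\omega_f(u)(x)\le e^{-K}$. □

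**Lemma 5.** *There is a constant $A\ge2$ with the following property. Let $K\ge\ell^3$ and let $(\phi_\alpha)$ be at most $2g$ Gaussians, more than $A\log K$ apart. There are disjoint sets $S_\alpha$, Boolean combinations of at most $2g$ ellipsoids determined by the $\phi_\alpha$ and $K$, for which the following holds.*

*Let $f\in\mathcal M$ and $u_\alpha\in\mathcal U(\phi_\alpha,K)$. Suppose that $f_J=f+\sum_{\alpha\in J}u_\alpha\ge0$ for every set $J$, and that $h=f+\sum_\alpha u_\alpha$ satisfies $H^2(f,h)=O(\delta)$. Then $\|u_\alpha\|_f^2=O(\delta)$ and, with $S_J=\bigcup_{\alpha\in J}S_\alpha$,*
$$\int\Big(\sqrt{f_J}-\sqrt f-(\sqrt h-\sqrt f)\mathbf 1_{S_J}\Big)^2=o(1/n).$$

*Proof.* Order the ellipsoids $E_\alpha=\{Q_{\phi_\alpha}\le K^3\}$ by decreasing volume and put $S_\alpha=E_\alpha\setminus\bigcup_{\gamma>\alpha}E_\gamma$. Let $C_1$ exceed by two the exponent in Lemma 4.

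Suppose that $|E_\alpha\cap E_\gamma|\ge K^{-C_1}|E_\alpha|$ for some $\gamma>\alpha$, and standardize $\phi_\alpha$. By (5), $Q_{\phi_\gamma}\le CK^{3+2C_1}$ on the whole ball $E_\alpha$. So the matrix of $Q_{\phi_\gamma}$ has eigenvalues at most $K^{C_2}$. Its determinant is at least one, so its eigenvalues are at least $K^{-dC_2}$. Thus $\rho(\phi_\alpha,\phi_\gamma)\le dC_2\log K$, which is excluded by taking $A\ge dC_2$.

Lemma 4 now gives
$$\epsilon_\alpha^2:=\|u_\alpha\mathbf 1_{S_\alpha^c}\|_f^2\le K^{-1}\|u_\alpha\|_f^2+n^{-2}.$$
Since the sets are disjoint, $\|u_\alpha\|_f\le\|h-f\|_f+\sum_\gamma\epsilon_\gamma$. Summing over $\alpha$ yields $\|u_\alpha\|_f^2=O(\delta)$ and $\epsilon_\alpha^2=O(\delta/\ell^3)$.

Hence $(f_J-h)\mathbf 1_{S_J}$ and $(f_J-f)\mathbf 1_{S_J^c}$ both have $\|\cdot\|_f^2=O(\delta/\ell^3)$. By Lemma 1(ii) and the Cauchy–Schwarz inequality, the integral in the statement is $O(\delta\ell^{-3/2})=o(1/n)$. □

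**Lemma 6.** *For $R\ge2$ and $0<w\le1$, the Gaussians with $|\mu|\le R$, $\|\Sigma\|\le R^2$ and $v_\phi\ge w$ are covered by $R^Cw^{-d}$ balls of $\rho$-radius $C$.*

*Proof.* For a tuple $(x_0,\dots,x_d)$, let $D=|\det(x_1-x_0,\dots,x_d-x_0)|$. Let $T(\phi)$ be the set of tuples in $\{Q_\phi\le2\}$ with $D\ge v_\phi/2$.

By affine invariance, $T(\phi)$ has volume $cv_\phi^{d+1}$, and $D\le Cv_\phi$ on it. By affine invariance and compactness, $\phi$ is within a constant $C_0$ of the Gaussian with the empirical mean and covariance of any tuple in $T(\phi)$. So Gaussians more than $2C_0$ apart have disjoint sets $T(\phi)$.

In the ball of radius $2R$, the tuples with $D\le\varepsilon$ have volume at most $R^C\varepsilon$. Indeed, $D=h_1\cdots h_d$, where $h_i$ is the distance from $x_i$ to the affine span of the previous points. Integration in $x_d$ gives at most $CR^{d-1}\varepsilon/(h_1\cdots h_{d-1})$. Each remaining $1/h_i$ is locally integrable, because the corresponding span has codimension at least two.

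A $2C_0$-separated family with $v\le v_\phi\le2v$ thus has at most $R^Cv^{-d}$ elements. Sum over $v=2^iw$. □

**Lemma 7.** *For $f\in\mathcal M$ and $0\le\pi\le1$, there is a set $\Phi_f(\pi)$ of at most $\ell^Ce^{n\kappa(\pi)}$ Gaussians with the following property. If $b$ is a positive combination of at most $g$ Gaussians with*
$$\int b\ge\pi,\qquad\|b\|_f^2\le\ell^2/n,\qquad P_f\,t(f,f+b)^2\ge1/n,$$
*then a component of $b$ is within distance $C$ of $\Phi_f(\pi)$.*

*Proof.* Let $p=\int b$. Since $t(f,f+b)^2f\le\min(2b,4f)$, we have $p\ge1/(2n)$. Consider $G=\{f\ge\gamma b\}$.

If $p\ge4\ell^2/n$, take $\gamma=np/(4\ell^2)$. Then $\int_{G^c}b\le(1+\gamma)\|b\|_f^2\le p/2$. Otherwise take $\gamma=1/(32\ell^2)$. Then $1/n\le4\gamma p+2\int_Gb$, so $\int_Gb\ge1/(4n)$. In both cases
$$\gamma\ge\ell^{-5}np,\qquad\int_Gb\ge\ell^{-3}p .$$

So some component $\phi$ of $b$ has weight at least $\ell^{-4}p$ and $\int_G\phi\ge\ell^{-4}$. Put $w=\ell^{-9}e^{-n\kappa(\pi)/d}/4$, so that $n^{-2}\le w\le\ell^{-9}np^2$. On $G$ we have $f\ge w\phi$. Hence some component $\psi$ of $f$ satisfies $\psi\ge w\phi$ on a set of $\phi$-probability at least $\ell^{-5}$.

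Standardize $\psi$. Discard the points with $Q_\phi>1+24\log\ell$, whose $\phi$-probability is $O(\ell^{-6})$. There remains a set of $\phi$-probability at least $\ell^{-6}$ on which $\psi\ge\ell^{-13}w/v_\phi$. In particular $v_\phi\ge\ell^{-13}w$.

Let $\mu,\Sigma$ be the parameters of $\phi$ and $s^2=\|\Sigma\|$. The remaining set lies in the centred ball of radius $R_0=(6\ell+2d\log_+s)^{1/2}$, whose $\phi$-probability is at most $R_0/s$. This forces $s\le\ell^7$, and then $|\mu|\le\ell^8$. Apply Lemma 6 for each component $\psi$ of $f$. □

**Lemma 8.** *Fix $\gamma>0$. Let $f,h\in\mathcal M$ with $H^2(f,h)=O(\delta)$, and let $\phi$ be a component of $h$ of weight $\pi\ge n^{-1/2+\gamma}$. For large $n$, some component of $f$ is within distance $n^{-c\gamma}$ of $\phi$.*

*Proof.* Group all the components with scale $3\log\ell$ and factor $A$. This gives $r=\log K$ with $\ell^3\le K\le\ell^C$. Let $u$ be the part of $h-f$ in the group of $\phi$, and standardize $\phi$. By Lemma 5, $\int|u|\le\sqrt3\|u\|_f=O(\sqrt\delta)$. By Lemma 3(iii), $|u|\le\ell^Cn^{-1/2}$ on the unit ball.

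Write $u/\phi=\sum_jw_je^{p_j}$, with one term for each component $\phi_j$ in the group, $p_j$ quadratic and $p_j(0)=0$. Let $s_j$ be the norm of the coefficients of $p_j$. Then $s_j\le CK$ and $\min(1,\rho(\phi,\phi_j))\le Cs_j$.

By (5), some point $x$ of the unit ball has $|p_j(x)|\ge cs_j$ for all $j$. Restrict everything to the diameter through $x$, identified with $[-1,1]$, and let $\|\cdot\|$ be the supremum norm there. Then $cs_j\le\|p_j'\|\le Cs_j$.

For polynomials $P$ of bounded degree and affine functions $\lambda$,
$$\|P'-\lambda P\|\ge c\min(1,\|\lambda\|)^C\|P\|. \tag{14}$$
This is clear for large $\|\lambda\|$. For bounded $\|\lambda\|$ and $\|P\|=1$, it is Łojasiewicz's inequality for continuous semialgebraic functions on a compact set, since the left side vanishes only if $\lambda=0$.

Let $\varepsilon$ be a fixed negative power of $n$, and suppose that $s_j\ge\varepsilon$ for all the components of $f$ in the group. For a constant $B\ge2$ chosen below, there is $s\in\{\varepsilon^{B^i}:0\le i\le2g\}$ such that no $s_j$ lies in $(s^B,s)$.

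Let $\mathcal D$ be the operator of Lemma 3 annihilating the terms with $s_j\ge s$. The other terms come from $h$ and include $\phi$. So their coefficients are positive, with sum $w\ge\pi$. By (14), and since $K\le1/s$, there is a constant $C_1$, independent of $B$, with
$$\|\mathcal D1\|\ge s^{C_1},\qquad\|\mathcal D(e^{p_j}-1)\|\le s^{B-C_1}\quad\text{whenever }s_j\le s^B .$$
With $B=2C_1+1$, we get $\|\mathcal D(u/\phi)\|\ge ws^{C_1}/2\ge\pi\varepsilon^{C_2}$ for a constant $C_2$.

On the other hand, Lemma 3(ii) on intervals of length $K^{-2}$ gives $\|\mathcal D(u/\phi)\|\le\ell^Cn^{-1/2}$. For $\varepsilon=n^{-\gamma/(2C_2)}$ these two bounds are contradictory. So some component of $f$ has $s_j<\varepsilon$, and the lemma follows. □
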